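# Polynomial-Time Solution of Variational-like Inclusions under a Minty Condition with an Unknown Coordinatewise Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational-like inclusions in $\mathbb R^d$ that have a Minty point in the unit cube. The kernel is assumed to act coordinatewise, to satisfy Cauchy estimates away from the origin, and to have growth exponents between $\alpha>0$ and $P$. This covers the semi-inner products of all weighted spaces $\ell_p^d$ with $1+\alpha\le p\le 1+P$. We construct a deterministic algorithm that does not know the kernel and finds an $\varepsilon$-solution from resolvent evaluations. Its running time is polynomial in $d$, $P$, $\log(1/\varepsilon)$ and the logarithms of the remaining constants, with degree depending only on $\alpha$. The same algorithm solves Lipschitz variational inequalities on the cube under this Minty condition. It also finds $\varepsilon$-fixed points of quasi-nonexpansive self-maps of the cube, continuous or not, when the exponent and the weights of the norm are unknown apart from bounds.

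*2020 Mathematics Subject Classification.* 47J22, 47H09, 49J40, 68Q25.

*Keywords.* Variational-like inclusion, semi-inner product, Minty condition, quasi-nonexpansive mapping, ellipsoid method.

## 1. Introduction

A central aim in the theory of variational inclusions is an algorithm that is efficient under weak assumptions. Outside Hilbert space, the usual approach turns the inclusion into a fixed point equation by means of a resolvent and then restricts the data until this equation is a contraction. Sahu et al. [14] developed the resolvent approach in semi-inner product spaces. Bhat and Zahoor [3] extended it to systems involving $(H,\varphi)$-$\eta$-monotone operators, under smallness and cocoercivity conditions. The iteration counts obtained in this way grow like the reciprocal of the contraction gap.

In Euclidean space much more is known. Anagnostides et al. [1] solved Lipschitz variational inequalities in time polynomial in $d$ and $\log(1/\varepsilon)$ under the *Minty condition*, which requires the monotonicity inequality only against one unknown point. Soleymani et al. [16] did the same for set-valued inclusions given by a resolvent. Both use the fact that each evaluation confines the unknown point to a halfspace.

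For the semi-inner product of $\ell_p$, $p\ne2$, an evaluation confines that point to a set which need not be convex. Haslebacher et al. [9] showed that polynomially many such cuts locate an approximate fixed point of a contraction, but their method is not known to run in polynomial time. Daskalakis et al. [5] obtained polynomial time for even integers $p$. Their algorithm is polynomial in $p$ and allows general convex domains. Very recently Fan and Kim [6] treated nonexpansive self-maps of the cube for every fixed $1\le p<\infty$; see also [4] for $p=1$. For $p=\infty$ a quasi-polynomial algorithm is known [15]. These theorems are stated for a given norm and assume an inequality for all pairs of points.

In this paper we prove that the Minty condition alone gives polynomial time for $1<p<\infty$, and that the norm need not be known. Our main result, Theorem 4.2, makes no assumption on the operator beyond boundedness. Given any $u:[0,1]^d\to[-1,1]^d$ and $\gamma>0$, the algorithm produces one list of points such that, for **every** $y\in[0,1]^d$ and **every** admissible kernel $\eta$ (Definition 2.2), some listed point $x$ satisfies
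$$\sum_i u_i(x)\,\eta_i(x_i-y_i)\le\gamma .$$

On the cube, this extends the Euclidean theorems [1,16] to these kernels. For $1<p<\infty$ it strengthens the theorem of [6] in three ways:

1. Nonexpansiveness is needed only relative to one fixed point, and continuity is not needed.
2. The running time is polynomial in $p$, with an absolute degree for all real $p\ge2$.
3. The exponents and weights may be unknown and may vary between coordinates.

We do not cover $p=1$, $p=\infty$, general convex domains, or kernels that couple the coordinates.

## 2. Preliminaries and Basic Results

Throughout, $P$ and $1/\alpha$ are positive integers and $\langle\cdot,\cdot\rangle$ is the standard pairing on $\mathbb R^d$. Numerical parameters and oracle answers are rational. Running time counts bit operations and oracle calls, apart from the cost of reading and doing arithmetic on long oracle answers.

**Definition 2.1.** (Lumer [11], Giles [7]) *For $1<p<\infty$ and weights $\omega_i>0$, the norm $\|a\|=(\sum_i\omega_i|a_i|^p)^{1/p}$ has the semi-inner product*
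$$[v,a]=\|a\|^{2-p}\sum_i\omega_iv_i\operatorname{sgn}(a_i)|a_i|^{p-1},\qquad a\neq0.$$

**Definition 2.2.** *Let $\mathcal K$ be the class of odd functions $\eta:\mathbb R\to\mathbb R$ that are positive and real analytic on $(0,\infty)$ and satisfy, for $t>0$ and $k\ge2$,*
$$\alpha\le\frac{t\eta'(t)}{\eta(t)}\le P,\qquad \frac{|\eta^{(k)}(t)|}{k!}\le\Big(\frac Pt\Big)^{k-1}\eta'(t).\tag{2.1}$$
*A pair $(y,\eta)$ is admissible if $y\in[0,1]^d$ and $\eta(a)=(\eta_1(a_1),\dots,\eta_d(a_d))$, where $\eta_i\in\mathcal K$ and $\eta_i(1)\le1$. We then write $G_i(t)=\eta_i(t-y_i)$.*

Each $G_i$ is continuous and increasing, $|G_i|\le1$ on $[0,1]$, and $G_i(0)\le0\le G_i(1)$.

**Example 2.3.** The function $\operatorname{sgn}(t)|t|^{p-1}$ belongs to $\mathcal K$ for $1+\alpha\le p\le1+P$. The class is closed under sums, positive multiples and dilations $\eta\mapsto\eta(\ell\,\cdot)$, $\ell>0$. For $\eta_i(t)=\omega_i\operatorname{sgn}(t)|t|^{p-1}$, the numbers $\langle v,\eta(a)\rangle$ and $[v,a]$ have the same sign.

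Integrating the first condition in (2.1) gives
$$(s/t)^P\le\eta(s)/\eta(t)\le(s/t)^\alpha,\qquad 0<s\le t.\tag{2.2}$$
By the second condition, $\eta$ equals its Taylor series at $a\neq0$ at all distances less than $|a|/P$.

**Lemma 2.4.** *Let $\eta\in\mathcal K$, $y\in\mathbb R$ and $G=\eta(\cdot-y)$.*

*(i) If $0<e\le1\le D$, $[s,t]\subset[-D,D]$ and $t-s\ge e$, then $\eta(t)-\eta(s)\ge\alpha\eta(1)(e/4)^{P+1}/D$.*

*(ii) If $|G|\le m$ on a compact interval $I$ and $\phi:I\to[0,1]$ is measurable, then*
$$\int_I\phi\,G'\le\frac{2Pm}{\alpha}\Big(\frac1{|I|}\int_I\phi\Big)^{\alpha}.$$

*(iii) If $|G(c)|,|G(r)|\le m$ and $|r'-r|\le|r-c|/(4P)$, then $|G(r')|\le2m$.*

*(iv) Let $\widehat G$ interpolate $G$ linearly on an interval of length at most $h$ containing $z$, and let $\rho\ge2Ph$. Then*
$$|G(z)-\widehat G(z)|\le\begin{cases}2Ph^2G'(z)/\rho,&|z-y|\ge\rho,\\ 3\eta(\rho),&|z-y|<\rho.\end{cases}$$

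*(v) If $0<\rho\le|z-y|\le2$, then $G'(z)\ge\frac\alpha2\rho^{-\alpha}\eta(\rho)$.*

*Proof.* (i) The interval contains a subinterval of length $e/4$ on which $|\tau|\ge e/4$. There $\eta'(\tau)\ge\alpha\eta(e/4)/D$, and (2.2) applies.

(ii) Put $D=\max_{t\in I}|t-y|$. Then $D\ge|I|/2$ and $\eta(D)\le m$, so $G'(t)\le PmD^{-\alpha}|t-y|^{\alpha-1}$ on $I\setminus\{y\}$. Since $|t-y|^{\alpha-1}$ is nonincreasing in $|t-y|$, we have $\int\phi|t-y|^{\alpha-1}\le\frac2\alpha(\frac12\int\phi)^\alpha$.

(iii) Put $D=\max\{|c-y|,|r-y|\}\ge|r-c|/2$. Then $\eta(D)\le m$ and $|r'-y|\le(1+\frac1{2P})D$. Use (2.2) and $(1+\frac1{2P})^P\le2$.

(iv) In the first case expand $G$ at $z$. Interpolation reproduces the affine part, so the error is at most $hG'(z)\sum_{k\ge2}(Ph/\rho)^{k-1}$. In the second case $|G(z)|\le\eta(\rho)$ and $|\widehat G(z)|\le\eta(\rho+h)\le2\eta(\rho)$.

(v) With $a=|z-y|$, we have $\eta'(a)\ge\alpha\eta(a)/a\ge\alpha a^{\alpha-1}\rho^{-\alpha}\eta(\rho)$. □

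The next lemma is the "ellipsoid against hope" construction, in the form we need.

**Lemma 2.5.** (Papadimitriou and Roughgarden [13]; see also [12]) *Let $\mathcal P\subset\mathbb R^n$ be a nonempty polytope given by rational inequalities, and let $0<\delta<1\le C$. There is a deterministic procedure that proposes points $g\in\mathcal P$ one at a time and must be answered with rational linear functionals $f$ such that $|f|\le C$ on $\mathcal P$ and $f(g)\le\delta$. It ends with a convex combination of at most $n+1$ answers that is at most $2\delta$ on $\mathcal P$.*

*The number and the bit length of the proposals are polynomial in the encoding length of $\mathcal P$ and in $\log(C/\delta)$. The time is polynomial in these quantities and the length of the answers.*

*Proof.* Work in the affine hull of $\mathcal P$, where its volume is at least $2^{-\mathrm{poly}}$. Run the finite-precision central-cut ellipsoid method [8, Chapter 3]. A centre outside $\mathcal P$ is cut off by a violated inequality. A centre $g\in\mathcal P$ is proposed, and the side $\{f\ge f(g)\}$ is kept. If $f$ is constant on $\mathcal P$, return $f$ at once.

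Suppose that some $g^*\in\mathcal P$ satisfies $f(g^*)\ge2\delta$ for every answer. Then all answers are at least $\delta$ on $g^*+\frac{\delta}{2C}(\mathcal P-g^*)$, so this set stays inside the ellipsoid. After polynomially many steps the volume of the ellipsoid rules this out. Linear programming duality now yields the convex combination, and Carathéodory's reduction shortens it to $n+1$ terms. □

A *cut oracle* answers each rational $x\in[0,1]^d$ with an arbitrary vector $u(x)\in[-1,1]^d$. We show that suitable queries near $z$ act like a single query at $z$ with an additional margin. Polynomial test functions underlie the even-exponent algorithm of [5]; here they are used locally.

**Lemma 2.6.** *Let $\prod_i[z_i-s_i,z_i+s_i]\subset[0,1]^d$, with $s_i\ge0$, and let $0<\delta<1$. In time polynomial in the input length and $\log(1/\delta)$, one can compute a finitely supported random point $X$ of this box, all of whose values have been queried, with the following property. Put $v=\mathbb E\,u(X)$. For every admissible pair and every $i$ with $|z_i-y_i|\ge4Ps_i>0$,*
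$$\mathbb E\big[u_i(X)G_i(X_i)\big]\le v_iG_i(z_i)-\tfrac12s_iG_i'(z_i)|v_i|+\delta.\tag{2.3}$$

*Proof.* Choose $N\ge2$ minimal with $2^{-N}\le\delta$. Let $\mathcal P$ consist of the $d$-tuples of polynomials $g_i(\tau)=\sum_{k=0}^Ng_{ik}\tau^k$ with
$$0\le g_{i1}\le1,\qquad|g_{i0}|\le\tfrac12g_{i1},\qquad|g_{ik}|\le2^{-k}g_{i1}\quad(k\ge2).$$
Every such tuple has $g_i(-1)\le0\le g_i(1)$. Given a proposal from Lemma 2.5, use bisection to find $\tau_i\in[-1,1]$ with $|g_i(\tau_i)|\le\delta/d$. Query $x=(z_i+s_i\tau_i)_i$ and answer with the functional $g\mapsto\sum_iu_i(x)g_i(\tau_i)$. The final convex combination defines $X$, with
$$\mathbb E\sum_iu_i(X)g_i(\tau_i)\le2\delta\qquad\text{for all }g\in\mathcal P.$$

Fix $i$ as in the statement and write $G_i(z_i+s_i\tau)=\sum_kq_k\tau^k$. By (2.1),
$$0<q_1=s_iG_i'(z_i)\le\tfrac14,\qquad |q_k|\le4^{1-k}q_1\le2^{-k}q_1\quad(k\ge2).$$
Take the tuple whose only nonzero component is
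$$g_i(\tau)=\tfrac12\operatorname{sgn}(v_i)+\sum_{k=1}^N(q_k/q_1)\tau^k.$$
Multiplying by $q_1$ and restoring the tail of the series gives
$$\mathbb E\big[u_i(X)(G_i(X_i)-G_i(z_i))\big]+\tfrac12q_1|v_i|\le q_1(2\delta+2^{-N})\le\delta.\qquad\square$$

The last lemma of this section lets us keep queries out of a prescribed set. Put
$$K=24d,\qquad W=dK,\qquad\beta=2^{-18}d^{-2}W^{-3}.$$

**Lemma 2.7.** *Let $i$ range over at most $d$ indices and $j$ over at most $4d$ indices. Let $g_i^j:[0,1]\to[-K,K]$ be continuous, nondecreasing, piecewise linear functions, and let $Z_i\subset[0,1]$ be nonempty finite unions of closed intervals, all with rational data. Assume that, for every $i$:*

*(a) $\sum_j\theta_jg_i^j$ has a zero whenever all $\theta_j\in[\frac12,\frac32]$;*

*(b) $\max_j|g_i^j(t)|\ge\frac14$ for every $t$;*

*(c) $\int_{Z_i}(g_i^j)'\le\beta$ for every $j$.*

*Then one can compute in polynomial time numbers $\theta_j\in[\frac12,\frac32]$ and $z_i\in[0,1]\setminus Z_i$ such that $\sum_j\theta_jg_i^j(z_i)=0$ for every $i$.*

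*Proof.* Let $z_i^0$ be a zero of $S_i=\sum_jg_i^j$, and put $e_i=(g_i^j(z_i^0))_j$. By (b), $\|e_i\|_2\ge\frac14$.

We choose signs by Bang's argument [2]. Start with any sum $\xi=\sum_i\epsilon_ie_i$, $\epsilon_i=\pm1$, and reverse $\epsilon_i$ whenever $\epsilon_i\langle\xi,e_i\rangle<\frac1{32}$. A reversal increases $\|\xi\|_2^2$ by at least $\frac18$, and always $\|\xi\|_\infty\le W$. After polynomially many reversals, the functions $R_i=\sum_j\xi_jg_i^j$ therefore satisfy $|R_i(z_i^0)|\ge\frac1{32}$. Since every $g_i^j$ is nondecreasing and bounded by $K$,
$$|R_i|\le4W^2,\qquad|R_i'|\le WS_i',\qquad|R_i(t)-R_i(z_i^0)|\le W|S_i(t)|.$$
Hence, on the interval $I_i=\{|S_i|\le1/(64W)\}$,
$$|R_i|\ge\tfrac1{64},\qquad|(S_i/R_i)'|\le128S_i'.$$

Take $\theta_j=1+s\xi_j$ with $0\le s\le s_0:=1/(256W^3)$. Every zero $t$ of $S_i+sR_i$ lies in $I_i$ and satisfies $s=-S_i(t)/R_i(t)$. Thus the values of $s$ that allow a zero in some $Z_i$ lie in
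$$\bigcup_i(-S_i/R_i)(Z_i\cap I_i).$$
By (c), this set has measure at most $512d^2\beta=s_0/2$. It is a union of at most $N$ intervals, where $N$ is the total number of intervals in the sets $Z_i$. It therefore contains at most $3N$ of the $4N+1$ points $ks_0/(4N)$. Try these points in turn. □

## 3. Formulation of the Problem and Reduction to Cuts

Let $A:\mathbb R^d\to2^{\mathbb R^d}$. We consider the inclusion
$$0\in A(x).\tag{3.1}$$
An *$\varepsilon$-solution* is a pair $(x,v)$ with $v\in A(x)$ and $\|v\|_\infty\le\varepsilon$.

We assume the variational-like *Minty condition*: there is an admissible pair $(y,\eta)$, with $\eta_i(1)\ge\omega>0$ for all $i$, such that
$$\langle v,\eta(x-y)\rangle\ge0\qquad\text{whenever }v\in A(x).\tag{3.2}$$
The algorithm knows $\alpha$, $P$ and $\omega$, but neither $y$ nor $\eta$. In particular, (3.2) holds if $A$ has a zero in the cube and is monotone for a semi-inner product of Definition 2.1 with $1+\alpha\le p\le1+P$ and $\omega\le\omega_i\le1$.

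Access to $A$ is through an approximate resolvent with one fixed step $\lambda\in(0,1]$. Given $z\in[0,1]^d$ and $e>0$, it returns $x\in[1-D,D]^d$ and $v\in A(x)$ such that
$$\|x+\lambda v-z\|_\infty\le e,\tag{3.3}$$
where $D\ge1$ is a known bound.

**Special cases and variants.**

*Case I (systems).* For the system
$$0\in F_1(x^1,x^2)+M_1(x^1),\qquad0\in F_2(x^1,x^2)+M_2(x^2),$$
take $A=F+M$ on the product space. This includes the finite-dimensional system of [3] when $g_i=I$ and $M_i$ does not depend on its second argument. Suppose that $F$ and $J=(I+\lambda M)^{-1}$ are everywhere defined, with $\lambda\operatorname{Lip}(F)\operatorname{Lip}(J)\le\frac12$. For $m$-accretive $M$ this only fixes the step size. Iterate $x^+=J(z-\lambda F(x))$ and put
$$v=(z-x^+)/\lambda+F(x^+)-F(x)\in A(x^+).$$
The error in (3.3) then decreases geometrically.

*Case II (variational inequalities).* Let $F:[0,1]^d\to[-L,L]^d$ be $L$-Lipschitz for $\|\cdot\|_\infty$, with $L\ge1$, and let (3.2) hold for $A=F$ on the cube. Only values of $F$ are available. An $\varepsilon$-solution is a point $z$ with $\|z-\Pi(z-F(z))\|_\infty\le\varepsilon$, where $\Pi$ is the projection onto the cube.

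*Case III (fixed points).* Let $T:[0,1]^d\to[0,1]^d$ be given by its values. Assume that, for a pair $(y,\eta)$ as above,
$$\Phi(Tz-y)\le\Phi(z-y)\quad\text{for all }z,\qquad\text{where }\ \Phi(a)=\sum_i\int_0^{a_i}\eta_i.$$
For power kernels with a common exponent, this is quasi-nonexpansiveness at $y$ in a weighted $\ell_p$ norm. An $\varepsilon$-solution is a point $z$ with $\|z-Tz\|_\infty\le\varepsilon$.

The following reduction adapts the resolvent and extragradient arguments of [16] and [1,10].

**Lemma 3.1.** *Let $0<\varepsilon<1$. For problem (3.1)–(3.3), and for Cases II and III, one can compute $\gamma\in(0,1)$ with*
$$\log\frac1\gamma=O\Big(P\log\frac{2dDL}{\alpha\omega\lambda\varepsilon}\Big),$$
*where constants absent from a problem are taken to be $1$, such that the following holds. At each $z\in[0,1]^d$, at most two oracle calls give either an $\varepsilon$-solution or a vector $u(z)\in[-1,1]^d$ with*
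$$\langle u(z),\eta(z-y)\rangle>\gamma.$$
*The tolerance $e$ needed in (3.3) satisfies the same logarithmic bound.*

*Proof.* Write $\Delta(t,D)=\alpha\omega(t/4)^{P+1}/D$, the bound of Lemma 2.4(i).

For (3.1), put $t=\lambda\varepsilon/2$ and call (3.3) with $e=t\Delta(t,D)/(2dD^P)\le t$. If $\|v\|_\infty>\varepsilon$, then $\|z-x\|_\infty\ge t$. By (3.2) and (2.2), $\langle z-x,\eta(x-y)\rangle\ge-deD^P$. All terms of $\langle z-x,\eta(z-y)-\eta(x-y)\rangle$ are nonnegative, and one is at least $t\Delta(t,D)$. Thus $u(z)=(z-x)/D$ gives a value of at least $t\Delta(t,D)/(2D)$.

In Case II, choose a coordinate $j$ in which the residual exceeds $\varepsilon$. Then $|F_j(z)|>\varepsilon$. Let $z'$ be obtained by moving $z_j$ a distance $t=\varepsilon/(2L)$ in the direction of $-F_j(z)$. This point lies in the cube, and $F_j(z')$ has the sign of $F_j(z)$ and modulus at least $\varepsilon/2$. Applying (3.2) at $z'$ gives
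$$\langle F(z'),\eta(z-y)\rangle\ge F_j(z')\big(G_j(z_j)-G_j(z'_j)\big)\ge\tfrac\varepsilon2\Delta(t,1).$$
Take $u(z)=F(z')/L$.

In Case III, take $u(z)=z-Tz$. If $\|u(z)\|_\infty>\varepsilon$, the assumption on $T$ gives
$$\langle u(z),\eta(z-y)\rangle\ge\sum_i\int_{(Tz)_i}^{z_i}\big(G_i(z_i)-G_i(t)\big)\,dt\ge\tfrac\varepsilon2\Delta(\tfrac\varepsilon2,1).$$

In each case let $\gamma$ be half of the resulting lower bound. □

It is natural to try to keep track of the points compatible with all cuts. Haslebacher et al. [9, Section 1.3] ask how quickly one can decide whether an intersection of such cuts is empty. The answer explains why our algorithm proceeds differently.

**Proposition 3.2.** *Fix $1<p<\infty$, $p\ne2$, and let $\psi(t)=\operatorname{sgn}(t)|t|^{p-1}$. It is NP-hard to decide whether finitely many sets $\{y:\sum_iv_i\psi(y_i-x_i)\ge0\}$, with $x,v\in\{0,\pm1\}^d$, have a common point.*

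*Proof.* Take a 3-SAT formula with three distinct variables per clause. Use one coordinate $o$, and two coordinates $t_k,t'_k$ for each variable. Constraints of the stated form impose $o=1$, $t_k=t_k'$ and $-1\le t_k\le1$. By strict convexity or concavity, the constraint
$$\operatorname{sgn}(p-2)\big(\psi(t_k+1)-\psi(t_k'-1)-\psi(o+1)\big)\ge0$$
then holds exactly when $t_k=\pm1$. A clause becomes $\pm\psi(t_a)\pm\psi(t_b)\pm\psi(t_c)+\psi(o)\ge0$. □

## 4. Iterative Algorithm and Convergence Criteria

The algorithm reduces bounds on the unknown functions $G_i$ by rejecting hypotheses about them, one at a time. It tests each hypothesis on piecewise linear functions. Such a test can be wrong only if some $y_i$ lies in a small, computable set. Later queries avoid that set, so a true hypothesis can fail only a few tests.

Fix a cut oracle and $0<\gamma<1$. Put
$$\delta=\frac{\gamma}{8d},\qquad w=\Big(\frac{\alpha\delta}{2P}\Big)^{1/\alpha},\qquad\mu=\Big(\frac{\alpha\beta}{2PK}\Big)^{1/\alpha},\qquad Q=\Big\lceil\frac{2000d^3P}{\mu}\Big\rceil.$$
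Let $\rho=k^{-1/\alpha}$, where $k=\lceil10^5d^2PQ^2/(\alpha\mu)\rceil$, and put
$$h=\frac{\rho}{8PQ},\qquad\sigma=\frac hQ,\qquad\kappa=\frac{\alpha\sigma\rho^{-\alpha}}{48}.\tag{4.1}$$
Then $1/h$ and $1/\sigma$ are integers of size $(2dP/\alpha)^{O(1/\alpha^2)}$. Also $2Ph^2/\rho=\sigma/4$ and $\kappa\le\frac12$. By Lemma 2.4(ii), each $G_i$ varies by at most $\delta$ on subintervals of $[0,1]$ of length at most $w$.

**State.** Coordinate $i$ carries a level $m_i$, a centre $c_i$, a window $[l_i,r_i]\ni c_i$ and a bracket $[a_i,b_i]$. To *restart it at $(m,c)$* is to set
$$m_i=m,\qquad c_i=c,\qquad[l_i,r_i]=[c-w,c+w]\cap[0,1],\qquad[a_i,b_i]=[0,1].$$
The coordinate is *active* if $m_i>\gamma/(2d)$. Let $o_i=(a_i+b_i)/2$, and let $\zeta_i$ be the point of the window nearest to $o_i$. Each active coordinate has the following *hypotheses*:

- (H1) $G_i(\zeta_i)\ge m_i/4$;
- (H2) $G_i(\zeta_i)\le-m_i/4$;
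- (H3) $G_i(r_i)\ge Km_i/2$, present only if $r_i<1$;
- (H4) $G_i(l_i)\le-Km_i/2$, present only if $l_i>0$.

**Test polytopes.** In *window coordinates*, $t\in[0,1]$ stands for $l_i+t(r_i-l_i)$. Suppose that each active coordinate has a *forbidden set* $Z_i\subset[0,1]$, a union of closed cells of the grid $\sigma\mathbb Z$. Consider tuples $(g_i)$, indexed by the active coordinates, of continuous piecewise linear functions on $[0,1]$. Their nodes are the multiples of $h$ and the point representing $\zeta_i$. For a hypothesis $j$, let $\mathcal P_j$ consist of the tuples such that:

- each $g_i$ is nondecreasing, $|g_i|\le K$ and $\int_{Z_i}g_i'\le\beta$;
- $g_i(0)\le1$ and $g_i(1)\ge-1$;
- $g_i(0)\le0$ if $l_i=0$, and $g_i(1)\ge0$ if $r_i=1$;
- hypothesis $j$ holds with $m_ig_i$ in place of $G_i$.

This is a rational polytope in a space of dimension $n\le d(1/h+2)$.

**Iterative Algorithm 4.1.** Restart every coordinate at $(1,\frac12)$.

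*Step 1.* If no coordinate is active, query $c=(c_i)$ and stop. Otherwise begin a *phase*: set $Z_i=[0,\sigma]\cup[1-\sigma,1]$ and give every hypothesis the score $0$.

*Step 2.* Begin a *round*. If some $\mathcal P_j$ is empty, reject $j$ and go to Step 4. Otherwise start one copy of the procedure of Lemma 2.5 on each $\mathcal P_j$, with $C=dK$. Repeat the following until one copy ends.

1. Apply Lemma 2.7 to the current proposals $g^j$, obtaining $\theta$ and $z$.
2. Apply Lemma 2.6 to obtain $X$ and $v$. In an active coordinate use centre $z_i$ and radius $\sigma$, in window coordinates. In an inactive coordinate use centre $c_i$ and radius $0$.
3. Put $f(g)=\sum_im_iv_ig_i(z_i)$, summed over active $i$. Since $\sum_j\theta_jf(g^j)=0$, some $j$ has $f(g^j)\le0$. Give $f$ as the answer to that copy. The other copies keep their proposals.

*Step 3.* The copy $j$ that ended returns convex weights $\pi_t$ on at most $n+1$ functionals $f_t$. Denote their data by $z^t,X^t,v^t$. For each active $i$, put $q_i^t=\pi_t|v_i^t|$ and
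$$E_i=\bigcup_t\{s\in\mathbb R:|s-z_i^t|<4P\sigma\},\qquad B_i=\Big\{s\in\mathbb R:\sum_{t:\,|s-z_i^t|<\rho}q_i^t>\kappa\sum_tq_i^t\Big\}.$$
Add to $Z_i$ every grid cell in $[0,1]$ that meets the $4P\sigma$-neighbourhood of $E_i$ or the $\rho$-neighbourhood of $B_i$. Increase the score of $j$ by one. If it reaches $2d+1$, reject $j$ and go to Step 4. Otherwise go to Step 2.

*Step 4.* Let $i$ be the coordinate of the rejected hypothesis, and update it as follows.

| Rejected hypothesis | Update |
|---|---|
| (H1) with $\zeta_i\ge o_i$ | $a_i\leftarrow o_i$ |
| (H2) with $\zeta_i\le o_i$ | $b_i\leftarrow o_i$ |
| (H3), or (H1) with $\zeta_i<o_i$ | $r_i\leftarrow\min\{1,\ r_i+(r_i-c_i)/(4P)\}$ |
| (H4), or (H2) with $\zeta_i>o_i$ | $l_i\leftarrow\max\{0,\ l_i-(c_i-l_i)/(4P)\}$ |

If now $b_i-a_i\le w$, restart coordinate $i$ at $(m_i/2,a_i)$. Go to Step 1.

We now prove the main theorem.

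**Theorem 4.2.** *For every cut oracle and every $0<\gamma<1$, Algorithm 4.1 can be implemented in time*
$$(2dP/\alpha)^{O(1/\alpha^2)}\,\big(\log(4/\gamma)\big)^{O(1)},$$
*with absolute implied constants. For every admissible pair $(y,\eta)$, at least one of its queries $x$ satisfies*
$$\langle u(x),\eta(x-y)\rangle\le\gamma.$$

*Proof.* By rounding the answers to accuracy $\gamma/(2d)$ and then halving $\gamma$, we may assume that their entries have $O(\log(2d/\gamma))$ bits.

**The algorithm is well defined.** We check the assumptions of Lemma 2.7. Condition (c) is a constraint of the polytopes. For (b), the proposal for (H1) is at least $\frac14$ from $\zeta_i$ rightwards, and the proposal for (H2) is at most $-\frac14$ from $\zeta_i$ leftwards.

For (a), if $r_i=1$, every proposal is nonnegative at the right end. If $r_i<1$, the proposal for (H3) gives
$$\sum_j\theta_jg_i^j(1)\ge K/4-\tfrac32(4d-1)>0.$$
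The left end is symmetric, so the sum has a zero. Finally, $z_i\notin Z_i$ implies that all queries lie in the windows, and hence in the cube.

**The forbidden sets stay small.** A phase has at most $4d\cdot2d+1\le9d^2$ rounds. In one round, $E_i$ adds to $Z_i$ a length of at most
$$(n+1)(16P+2)\sigma\le(4d/h)\,18P\sigma=72dP/Q.$$
A $2\rho$-separated subset of $B_i$ has at most $1/\kappa$ points, because the open $\rho$-intervals about them are disjoint. Taking a maximal such subset, we cover the $\rho$-neighbourhood of $B_i$ by at most $1/\kappa$ intervals of length $6\rho$. Thus $B_i$ adds a length of at most $8\rho/\kappa=3072PQ^2\rho^\alpha/\alpha$. Throughout the phase, therefore,
$$|Z_i|\le2\sigma+9d^2\Big(\frac{72dP}{Q}+\frac{3072PQ^2\rho^\alpha}{\alpha}\Big)\le\mu.\tag{4.2}$$

**Running time.** Each coordinate passes through $O(\log(2d/\gamma))$ levels. At one level its bracket is halved at most $\lceil\log_2(1/w)\rceil$ times.

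The third update in Step 4 occurs only if $r_i<1$, since $\zeta_i<o_i$ implies $\zeta_i=r_i$. It either reaches $1$ or multiplies $r_i-c_i\ge w$ by $1+1/(4P)$. The fourth update is symmetric. Hence there are $O(dP\log(1/w)\log(2d/\gamma))$ phases.

The state variables have polynomial bit length, and the sets $Z_i$ lie on a fixed grid. All the polytopes therefore have a common encoding bound of the form stated in the theorem. Lemmas 2.5–2.7 give a bound of the same form for each round. The sets in Step 3 are computed by sorting the endpoints involved.

**Correctness.** Suppose that, for some admissible pair, every query of the run satisfies
$$\langle u(x),\eta(x-y)\rangle>\gamma.\tag{4.3}$$
We show by induction that, at every visit to Step 1 and for every $i$,
$$|G_i(c_i)|\le m_i,\qquad|G_i|\le Km_i\ \text{ on }[l_i,r_i],\qquad G_i(a_i)\le\frac{m_i}4,\qquad G_i(b_i)\ge-\frac{m_i}4.\tag{4.4}$$
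This holds initially. Assume it at the start of a phase.

*Claim: the hypothesis rejected in this phase is false.*

Let $j$ be a true hypothesis. For the proof of the claim, express $G_i$, $y_i$ and $\eta_i$ in window coordinates for active $i$. The dilated kernels still belong to $\mathcal K$, although $y_i$ may now lie outside $[0,1]$. Let $\widehat G_i$ be the interpolant of $G_i$ at the nodes.

First, $(\widehat G_i/m_i)_i\in\mathcal P_j$ in every round. Only the constraint on $Z_i$ needs checking. On each interval between consecutive nodes, let $\phi$ be the proportion of that interval covered by $Z_i$. By Lemma 2.4(ii), (4.2) and (4.4),
$$\int_{Z_i}\widehat G_i'=\int_0^1\phi\,G_i'\le\frac{2PKm_i}{\alpha}\mu^\alpha=\beta m_i.$$
In particular, $\mathcal P_j$ is never empty.

Consider a round in which $j$ scores. By Lemma 2.5,
$$\sum_{i\text{ active}}\sum_t\pi_tv_i^t\widehat G_i(z_i^t)\le2\delta.\tag{4.5}$$
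We assert that
$$y_i\in E_i\cup B_i\quad\text{for some active }i.\tag{4.6}$$
Suppose not, and fix an active $i$. Call $t$ *near* if $|z_i^t-y_i|<\rho$, and *far* otherwise. Since $y_i\notin E_i$, inequality (2.3) applies to every $t$. For far $t$, the interpolation error in Lemma 2.4(iv) is at most $\frac\sigma4G_i'(z_i^t)$, which uses up only half of the margin in (2.3). Consequently
$$\sum_t\pi_t\,\mathbb E\big[u_i(X^t)G_i(X_i^t)\big]\le\sum_t\pi_tv_i^t\widehat G_i(z_i^t)+\delta+\Gamma_i,\tag{4.7}$$
where
$$\Gamma_i=3\eta_i(\rho)\sum_{\text{near}}q_i^t-\frac\sigma4\sum_{\text{far}}q_i^tG_i'(z_i^t).$$

If no index is near, then $\Gamma_i\le0$. Otherwise $|z_i^t-y_i|\le1+\rho\le2$ for every $t$, so Lemma 2.4(v) applies to the far indices. Since $y_i\notin B_i$, the near indices carry at most a fraction $\kappa$ of $\sum_tq_i^t$, and the far ones carry at least half. By (4.1),
$$\Gamma_i\le\eta_i(\rho)\Big(3\kappa-\frac{\alpha\sigma\rho^{-\alpha}}{16}\Big)\sum_tq_i^t=0.$$

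Each inactive coordinate contributes at most $\gamma/(2d)$ to the left side of (4.3). Averaging (4.3) and using (4.5) and (4.7), we obtain
$$\gamma<\gamma/2+2\delta+d\delta<\gamma,$$
a contradiction. This proves (4.6).

Suppose that $y_i\in E_i$ in some round. All later points $z_i$ of the phase avoid the $4P\sigma$-neighbourhood of that set, so $y_i$ belongs to no later $E_i$. Likewise, once $y_i\in B_i$, all later points $z_i$ are at distance at least $\rho$ from $y_i$, so $y_i$ belongs to no later $B_i$. Hence (4.6) holds in at most $2d$ rounds. The score of $j$ never reaches $2d+1$, and the claim follows.

We return to the original coordinates and check that Step 4 preserves (4.4). For the first two updates this follows from the claim and the monotonicity of $G_i$. In the third update, the claim gives
$$-m_i\le G_i(c_i)\le G_i(r_i)<Km_i/2,$$
so Lemma 2.4(iii) bounds $|G_i|$ by $Km_i$ on the enlarged window. The fourth update is symmetric.

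If $b_i-a_i\le w$, then $G_i(b_i)-G_i(a_i)\le\delta<m_i/4$, and so $|G_i(a_i)|\le m_i/2$. On the new window, $|G_i|\le m_i/2+\delta\le Km_i/2$. The new bracket is valid because $G_i(0)\le0\le G_i(1)$. Thus a restart also preserves (4.4).

At the last query every $m_i$ is at most $\gamma/(2d)$. By (4.4), $\langle u(c),\eta(c-y)\rangle\le\gamma/2$, which contradicts (4.3). □

**Theorem 4.3.** *Consider the inclusion (3.1) under the Minty condition (3.2), with the oracle (3.3), or one of the problems in Cases II and III. For $0<\varepsilon<1$, a deterministic algorithm that knows neither $y$ nor $\eta$ finds an $\varepsilon$-solution in time*
$$(2dP/\alpha)^{O(1/\alpha^2)}\Big(\log\frac{4DL}{\omega\lambda\varepsilon}\Big)^{O(1)}.$$

*Proof.* Run Algorithm 4.1, answering its queries by Lemma 3.1, and stop as soon as an $\varepsilon$-solution appears. If none appeared, every query would satisfy (4.3), contrary to Theorem 4.2. □

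For weighted $\ell_p^d$, that is, for step functions on $d$ cells in $L^p$, the range $2\le p<\infty$ considered in [3] corresponds to $\alpha=1$.

**Corollary 4.4.** *Let $T:[0,1]^d\to[0,1]^d$ be any mapping. Suppose that there are $y\in[0,1]^d$, a real $p\in[2,P]$ and weights $\omega_i\in[\omega,1]$ for which $\|Tz-y\|\le\|z-y\|$ for all $z$, in the norm of Definition 2.1. Given only $d$, $P$, $\omega$, $\varepsilon$ and values of $T$, one can find $z$ with $\|z-Tz\|\le\varepsilon$ in time polynomial in $d$, $P$, $\log(1/\omega)$ and $\log(1/\varepsilon)$. The degree of the polynomial is an absolute constant.*

*Proof.* Apply Theorem 4.3 to Case III with $\alpha=1$ and accuracy $\varepsilon/d$. □

**Remark 4.5.** Since continuity is not required, Corollary 4.4 also applies to an arbitrarily large family of self-maps of the cube that are nonexpansive for one such norm and have a common fixed point. It suffices to have an oracle which, given $z$, returns $T_kz$ for some member with $\|z-T_kz\|_\infty>\varepsilon$, or reports that there is none. In the latter case put $Tz=z$. The algorithm then finds a common $\varepsilon$-fixed point.

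**Remark 4.6.** The degree of our polynomial is large, and we have not tried to reduce it. Replacing $P$ by $\log P$ would have further consequences. An $\ell_\infty$-contraction with factor $1-t$ is $\ell_p$-nonexpansive for $p\ge\max\{2,(\ln d)/t\}$, so such an improvement would turn the quasi-polynomial bound of [15] into a polynomial one.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[2] T. Bang, A solution of the "plank problem", Proc. Amer. Math. Soc. 2 (1951) 990–993.

[3] M.I. Bhat, B. Zahoor, Existence of solution and iterative approximation of a system of generalized variational-like inclusion problems in semi-inner product spaces, Filomat 31:19 (2017) 6051–6070.

[4] Computing fixed points of $\ell_1$-contractions in polynomial time, preprint, arXiv:2612.23939.

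[5] C. Daskalakis, G. Farina, B.H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863.

[6] C. Fan, J. Kim, Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, arXiv:2612.20066.

[7] J.R. Giles, Classes of semi-inner-product spaces, Trans. Amer. Math. Soc. 129 (1967) 436–446.

[8] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, 2nd ed., Springer, Berlin, 1993.

[9] S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089.

[10] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody 12 (1976) 747–756.

[11] G. Lumer, Semi-inner-product spaces, Trans. Amer. Math. Soc. 100 (1961) 29–43.

[12] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010) 52–78.

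[13] C.H. Papadimitriou, T. Roughgarden, Computing correlated equilibria in multi-player games, J. ACM 55 (3) (2008), Article 14.

[14] N.K. Sahu, R.N. Mohapatra, C. Nahak, S. Nanda, Approximation solvability of a class of $A$-monotone implicit variational inclusion problems in semi-inner product spaces, Appl. Math. Comput. 236 (2014) 109–117.

[15] A. Soleymani, G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122.

[16] A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.
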